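# An Abel–Ruffini obstruction to closed-form robust counterparts

Claude

*Autonomous unpublished manuscript*

**Abstract**

The primal reformulation of a robust nonlinear constraint uses the concave conjugate of the constraint function, and the dual uses its convex conjugate. A conjugate is called tractable if it is the optimal value of a convex problem in closed form. We show that one of the two can be tractable while the other is not. Closed forms may use arithmetic operations, exponentials, logarithms, trigonometric functions on bounded intervals and their inverses, and finitely many case distinctions. Any number of auxiliary variables is allowed, and the optimal value need not be attained. We construct a closed-form constraint, concave in the uncertain parameters and linear in the optimization variables on domains given by linear matrix inequalities, whose dual has a closed form but whose robust counterpart has no closed-form convex reformulation. Such a reformulation would solve the general quintic equation. The same argument shows that the smallest expectation of $e^\xi$ over distributions on $[0,1]$ with prescribed first $d$ moments is a tractable function of these moments if and only if $d\le 8$.

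**Keywords:** robust optimization; conjugate functions; extended formulations; hidden convexity; Galois theory

**MSC classification:** 90C17, 90C25, 12H05

## 1 Introduction

A robust constraint consists of infinitely many inequalities $f(a,x)\le 0$, one for each $a$ in an uncertainty set. When $f$ is concave in $a$ and convex in $x$, there are two general ways to obtain a finite convex problem. Ben-Tal et al. (2015) reformulate the primal, using the concave conjugate $f_*$ and the conjugates $g^*$ of the functions that define the uncertainty set. Gorissen et al. (2022) use hidden convexity in the dual, and need only the convex conjugate $f^*$.

To compare the methods, Gorissen et al. (2022, §3.3) call a conjugate tractable if it has a closed form or is the optimal value of a finite convex minimization problem. Their Table 1 lists eight cases, according to which of $f^*$, $f_*$ and $g^*$ are tractable. We ask whether these cases are really different when the data have closed forms. There are two reasons for doubt:

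1. **Auxiliary variables can replace missing formulas.** The example of an intractable conjugate that Gorissen et al. offer, without proof, is that of $\exp(-a^2)$ on $[0,1/\sqrt2]$. We show in Example 2 that this conjugate is tractable.

2. **The two conjugates determine each other.** Up to signs, $f^*$ and $f_*$ are conjugate to one another. Under strict feasibility, conic duality turns a conic representation of either into one of the other (Ben-Tal and Nemirovski 2001, Juditsky and Nemirovski 2022).

Separating the cases therefore requires a lower bound against all closed-form convex reformulations. The lower bounds that we know exclude specified families of cones: second order cones (Fawzi 2019), semidefinite cones of bounded or arbitrary size (Averkov 2019, Scheiderer 2018), and cones without long chains of faces (Saunderson 2020). The examples of Fawzi, Averkov and Scheiderer are semialgebraic, and so have closed forms in our sense. Galois theory has been used to show that optimal solutions cannot be written in radicals (Bajaj 1988). That alone does not prevent a reformulation, as Example 1 shows.

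From Fawzi, Averkov and Saunderson we borrow the idea of testing a reformulation on faces spanned by several points of one curve. We combine it with the method of Ax (1971) for exponential identities, and with the classical fact that exponentials and logarithms do not help to solve the quintic (Ritt 1948, Khovanskii 2014).

Our contributions are as follows, with closed forms and tractability as defined in Section 2.

1. We give a condition that rules out every closed-form convex reformulation of a convex function (Theorem 1).

2. We construct a closed-form robust constraint whose dual has a closed form and whose primal has no closed-form convex reformulation (Theorem 2). If indicator functions may define the uncertainty set, all eight cases occur with closed-form data (Corollary 2).

3. We show that the sharp lower bound on an expected exponential, given $d$ moments on $[0,1]$, is tractable exactly when $d\le8$ (Theorem 3).

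These results concern exact formulations rather than running time. The constraint in Theorem 2 is far too large for practical use.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\gamma(t)=(1,t,\dots,t^d)$. A vector $q\in\mathbb R^{d+1}$ is identified with the polynomial $q(t)=q^\top\gamma(t)$.

The moment cone $\mathcal M_d$ is the convex cone generated by $\gamma([0,1])$. It is described by two Hankel linear matrix inequalities (LMIs). Its dual cone $\mathcal P_d$ consists of the polynomials that are nonnegative on $[0,1]$ (Karlin and Studden 1966).

For a concave–convex function $f$ on $\mathcal U\times\mathcal X$ we put
$$f^*(a,u)=\sup_{x\in\mathcal X}\{u^\top x-f(a,x)\},\qquad f_*(v,x)=\inf_{a\in\mathcal U}\{v^\top a-f(a,x)\},$$
with $f^*=\infty$ for $a\notin\mathcal U$ and $f_*=-\infty$ for $x\notin\mathcal X$.

## 2 General Framework

An *expression* is built from variables and real constants by finitely many applications of $+,-,\times,/,\exp,\log,\tan$ and $\arctan$. It is *defined* where all denominators are nonzero, all arguments of $\log$ are positive, and all arguments of $\tan$ lie in $(-1,1)$. This set is open, and the expression is analytic on it.

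A *basic set* is given by finitely many conditions of the form "$\theta$ is defined and $\theta=0$" or "$\theta$ is defined and $\theta>0$", for expressions $\theta$. A *closed-form set* is a finite union of basic sets. A *closed-form function* is given by an expression, or by $\pm\infty$, on each of finitely many closed-form sets.

Closed-form functions include real powers, maxima, and sines and cosines on bounded intervals. Closed-form sets include the exponential and power cones. By the Tarski–Seidenberg theorem, they also include every set defined by polynomial inequalities and quantifiers. Roots of general polynomials and matrix exponentials are not among the primitive operations.

**Definition 1** *A convex function $\phi$ is tractable if there is a convex closed-form set $C$ such that*
$$\phi(x)=\inf\{y:(x,y,w)\in C\text{ for some }w\}\qquad\forall x. \tag{1}$$
*A concave function is tractable if its negative is.*

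This covers every minimization problem whose objective and constraints have closed forms and are jointly convex in $x$ and the auxiliary variables. Joint convexity is what allows the problem to be substituted into a convex model.

**Example 1** *The function $\operatorname{tr}e^X$ of a symmetric $n\times n$ matrix is tractable for every $n$. It is the minimum of $\sum_i e^{w_i}$ over all $w_1\ge\dots\ge w_n$ such that, for each $k$, the $k$ largest eigenvalues of $X$ sum to at most $w_1+\dots+w_k$ (Ben-Tal and Nemirovski 2001). The minimization finds the roots of the characteristic polynomial.*

**Example 2** *Let $g(a)=-\exp(-a^2)$ on $[0,1/\sqrt2]$. For $w\in[0,1]$ put*
$$s=\frac{1-\sqrt w}{2+\sqrt w},\qquad \alpha(w)=2\sqrt s\,e^{-s},\qquad \beta(w)=(1+2s)e^{-s}.$$
*Then $\alpha=g'(\sqrt s)$ and $\beta=g^*(\alpha)$. The slope of $g^*$ lies in $[0,1/\sqrt2]$, and equals $0$ to the left and $1/\sqrt2$ to the right of the range of $\alpha$. Hence*
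$$g^*(u)=\min\{\beta(w)+r/\sqrt2:\ u\le\alpha(w)+r,\ 0\le w\le1,\ r\ge0\}.$$
*We have $\beta'(w)=-(1+s)^3e^{-s}/6$ and $\alpha'(w)=\beta'(w)/\sqrt s$. On $0<s\le1/2$, the function $(1+s)^3e^{-s}$ increases, while its quotient by $\sqrt s$ has logarithmic derivative $-(1-2s)(1-s)/(2s(1+s))\le0$. Since $s$ decreases with $w$, the function $\beta$ is convex and $\alpha$ is concave. So $g^*$ is tractable.*

Our obstruction uses five-tuples from the polytope
$$\Theta=\{\tau\in[0,1]^5:\ 2^{2^{i-1}}\tau_i\le\tau_{i+1}\le1.1\cdot2^{2^{i-1}}\tau_i\quad\forall i\in[4]\}.$$
In this section we only need that $\Theta$ has interior points arbitrarily close to the origin. Its shape matters in Section 3.

**Theorem 1** *Let $\phi:\mathbb R^{d+1}\to(-\infty,\infty]$ be convex. Assume that*

*(i) $\phi(\gamma(t))=e^t$ for all $t\in(0,1)$, and*

*(ii) for each $\tau\in\Theta$ there is a $q$ such that $q^\top x\le\phi(x)$ for all $x$ and $q(\tau_i)=e^{\tau_i}$ for all $i\in[5]$.*

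*Then $\phi$ is not tractable.*

The proof uses two lemmas, which are proved in the appendices. The first deals with unattained infima. By *definable* we mean definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$, as all closed-form sets are. A definable family of nonempty sets has a definable selection (van den Dries 1998). A definable function on an interval is analytic outside finitely many points (van den Dries and Miller 1994).

**Lemma 1** *Let $C$ be a nonempty convex closed-form set, and let $\operatorname{proj}$ be a coordinate projection. There is a definable convex set $C'$ that is a countable union of basic sets and satisfies $\operatorname{proj}C'=\operatorname{cl}\operatorname{proj}C$.*

For an open ball $O\subset\mathbb R^5$, let $\mathbb K$ be the field of fractions of the complex-valued real-analytic functions on $O$. A *derivation* is a $\mathbb C$-linear map $\delta:\mathbb K\to\mathbb K$ that obeys the product rule. No continuity is required, so the chain rule for $\exp$ may fail. For analytic $P$, the failure is measured by
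$$\omega_\delta(P)=\delta(e^P)/e^P-\delta P .$$
This is $\mathbb Q$-linear in $P$ and vanishes on constants. The second lemma is a step in the work of Ax (1971).

**Lemma 2** *Let $P_1,\dots,P_r$ be analytic on $O$ and linearly independent over $\mathbb Q$ modulo constants. For all $b\in\mathbb K^r$ there is a derivation $\delta$ with $\omega_\delta(P_j)=b_j$ for all $j\in[r]$.*

**Proof of Theorem 1.** Suppose that (1) holds, and apply Lemma 1 to the projection onto $(x,y)$. The projection of $C'$ contains $(\gamma(t),e^t)$ for $t\in(0,1)$. It also satisfies $y\ge q^\top x$ for each $q$ in (ii).

*Step 1: symmetric feasible points.* Choose a definable $w(t)$ with $(\gamma(t),e^t,w(t))\in C'$. It is analytic on some interval $J=(0,t_0)$. By convexity,
$$\xi(\tau)=\frac15\sum_{i\in[5]}\big(\gamma(\tau_i),e^{\tau_i},w(\tau_i)\big)\in C'\qquad\forall\tau\in J^5 .$$
The map $\xi$ is analytic and symmetric on $J^5$.

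For one of the countably many basic sets $A\subseteq C'$, the set of $\tau\in J^5\cap\operatorname{int}\Theta$ with $\xi(\tau)\in A$ has positive measure. This set is given by analytic equations in an open set, so it contains a ball $O$.

Evaluate the expressions that describe $A$ at $\xi(\tau)$, $\tau\in O$. Each transcendental operation gives an identity $Z_j=e^{P_j}$ in $\mathbb K$. For $\exp$ and $\log$, the pair consists of the argument and the value, in the appropriate order. For $v=\tan\theta$ or $\theta=\arctan v$, take $P_j=2\mathrm i\theta$ and $Z_j=(1+\mathrm iv)/(1-\mathrm iv)$.

*Step 2: an optimality condition.* We claim that every derivation satisfies
$$\omega_\delta(P_j)=0\quad\forall j\qquad\Longrightarrow\qquad\sum_{i\in[5]}e^{\tau_i}\omega_\delta(\tau_i)=0. \tag{2}$$

Let the real vector $\eta(\tau)$ list the $\tau_i$, the numbers $z_i=e^{\tau_i}$, the entries of $\xi(\tau)$, and the values of all subexpressions in the description of $A$. Let $V$ be the real Zariski closure of $\eta(O)$. It is irreducible because $\eta$ is analytic.

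For each transcendental operation, consider the function $G_j=\log Z_j-P_j$ or $G_j=\arctan v-\theta$ of the two corresponding real coordinates. The differentials $dG_j$ are rational. So, outside a proper algebraic subset, $V$ is nonsingular and the $dG_j$ have constant rank on its tangent spaces. For $\tau^0$ in a dense open subset of $O$, the point $\eta(\tau^0)$ avoids this exceptional subset. By the constant rank theorem,
$$V_0=\{p\in V:G_j(p)=0\ \ \forall j\}$$
is a manifold near $\eta(\tau^0)$. Its tangent vectors are the tangent vectors of $V$ annihilated by all $dG_j$.

On $V_0$ near $\eta(\tau^0)$, each subexpression coordinate equals the true value of that subexpression at the $\xi$-coordinates. Indeed, the arithmetic steps are polynomial identities on $V$, and the other steps are the equations $G_j=0$. The equations of $A$ say that certain coordinates vanish, which they do on $V$. Its strict inequalities persist by continuity. Hence the $\xi$-coordinates of these points lie in $A\subseteq C'$.

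The polynomial identities $x=\frac15\sum_i\gamma(\tau_i)$ and $y=\frac15\sum_iz_i$ also hold on $V$. Take $q$ from (ii) for $\tau^0$. Then $\sum_i(z_i-q(\tau_i))$ is nonnegative on $V_0$ near $\eta(\tau^0)$ and vanishes at that point. Since $q(t)\le e^t$ on $(0,1)$, we have $q'(\tau_i^0)=e^{\tau_i^0}$. Therefore $\sum_i(dz_i-z_i\,d\tau_i)$ vanishes on the tangent space of $V_0$ at $\eta(\tau^0)$.

Now let $\delta$ satisfy the left side of (2). Applying $\delta$ to the polynomial equations of $V$ shows that $(\delta\eta)(\tau^0)$, where defined, is a complexified tangent vector of $V$. It is annihilated by all $dG_j$. So $\sum_i(\delta z_i-z_i\delta\tau_i)$ vanishes on a dense set, which proves (2).

*Step 3: the description of $A$ computes $\tau_1$.* Let $W=\mathbb C+\sum_j\mathbb QP_j$, and suppose that $\tau_1\notin W$. Choose a $\mathbb Q$-linear map $\rho:W+\sum_i\mathbb Q\tau_i\to\mathbb Q$ that vanishes on $W$ and has $\rho(\tau_1)=1$. Lemma 2, applied to a basis of this space modulo constants, gives a derivation with $\omega_\delta=\rho$ on it. Then (2) yields $\sum_i\rho(\tau_i)e^{\tau_i}=0$ identically on $O$, which is impossible. Hence $\tau_1\in W$.

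*Step 4: the quintic.* Let $F_0\subset\mathbb K$ be the field of quotients of symmetric analytic functions on $J^5$. It contains $\mathbb C$ and the entries of $\xi$. The polynomial $\prod_i(t-\tau_i)$ has Galois group $S_5$ over $F_0$.

Following the expressions in order gives a tower $F_0\subseteq F_1\subseteq\dots\subseteq F_m$. Each step adjoins one member of a pair $(P_j,Z_j)$ whose other member is already present. By Step 3, $\tau_1\in F_m$. All these fields are closed under
$$\partial_k=\sum_i\tau_i^k\,\frac{\partial}{\partial\tau_i},\qquad k=0,\dots,4,$$
and only constants are annihilated by all $\partial_k$.

A transcendental step leaves the Galois group unchanged. Consider an algebraic step of degree $n$ over a field $F$. Derivations extend uniquely to algebraic extensions, and so commute with their automorphisms over $F$.

- If $P_j$ is adjoined, then $\partial_kP_j\in F$. So $nP_j-\operatorname{Trace}(P_j)$ is constant, and $P_j\in F$.
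- If $Z_j$ is adjoined, then $\partial_kZ_j/Z_j\in F$. So $Z_j^n/\operatorname{Norm}(Z_j)$ is constant, and $Z_j^n\in F$. The extension is cyclic.

Thus each step replaces the Galois group by a normal subgroup with cyclic quotient. Since $A_5$ is its own commutator subgroup, the group over $F_m$ still contains $A_5$. This contradicts $\tau_1\in F_m$. ■

Step 1 is where the situation differs from Example 1. On a flat part of the graph of $\phi$, the reformulation must accept the *average* of five auxiliary vectors, and that average carries only symmetric information about the nodes.

## 3 A Robust Constraint With a Closed-Form Dual

In this section we construct a polynomial $h(a)$ that is concave in $a$, stays below $e^t$, and can touch $e^t$ at any five-tuple from $\Theta$. The parameter $a$ encodes a mixture of five-tuples. Concavity forces contact at every node that all tuples in the mixture share, so we need formulas for the shared nodes.

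### 3.1 The uncertainty set

If $\tau\in\Theta$ is nonzero, then $0<\tau_1<\dots<\tau_5$. Since $1.1^4<2$, we also have
$$\lfloor\log_2(\tau_j/\tau_i)\rfloor=2^{j-1}-2^{i-1}\qquad(i<j). \tag{3}$$
So the values of two different nodes determine their positions in the tuple.

Let $\ell_1,\dots,\ell_{18}\ge0$ be the affine inequalities that define $\Theta$. We use the Positivstellensatz with a uniform degree bound (Lombardi et al. 2020). It gives a number $D_0$ with the following property. Suppose that $r_1,\dots,r_4$ are real polynomials in $\tau$ of degree at most five, and that an affine function $p$ vanishes at all their common zeros in $\Theta$. Then there is an identity
$$p^{2k}+\sum_{I\subseteq[18]}\sigma_I\prod_{j\in I}\ell_j+\sum_{l\in[4]}c_lr_l=0, \tag{4}$$
where $k\ge0$, the $\sigma_I$ are sums of squares, the $c_l$ are polynomials, and all terms have degree at most $D_0$.

Put $D=D_0+5$. A vector $a=(a_\alpha)_{1\le|\alpha|\le D}\in\mathbb R^L$ defines a linear functional $E_a$ on polynomials of degree at most $D$, by $E_a[1]=1$ and $E_a[\tau^\alpha]=a_\alpha$. Our uncertainty set is a moment relaxation in the sense of Lasserre (2001):
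$$\mathcal U=\Big\{a:\ E_a\Big[\sigma^2\prod_{j\in I}\ell_j\Big]\ge0\ \text{ for all polynomials }\sigma\text{ and sets }I\text{ giving degree at most }D\Big\}.$$
This set is defined by finitely many LMIs. It lies in $[0,1]^L$, because $\tau^\alpha$ and $\tau^\alpha(1-\tau_i)$ have the displayed form. For each $\tau\in\Theta$ it contains $a(\tau)=(\tau^\alpha)_\alpha$.

Define the polynomials
$$p_\alpha(t,a)=E_a\Big[\tau^\alpha\prod_{i\in[5]}(t-\tau_i)\Big]\qquad(|\alpha|\le D_0),$$
$$S(t,a)=\sum_\alpha p_\alpha(t,a)^2,\qquad \Pi(t,a)=\prod_{i\in[5]}\big(t-E_a[\tau_i]\big).$$
Each $p_\alpha$ is affine in $a$, and $p_0$ is monic of degree five in $t$. Moreover, $S(\tau_i,a(\tau))=0$ for all $i$.

**Lemma 3** *There are a polynomial $Q\ge0$ on $\mathbb R^L$ and a rational function $T$ with denominator $Q$ with the following property. Let $a\in\mathcal U$ and $t_1\in\mathbb R$ satisfy $S(t_1,a)=0$. If $Q(a)>0$, then $t_1=T(a)$. If $Q(a)=0$, then $\Pi(t_1,a)=0$.*

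**Proof.** Let $G$ be the greatest common divisor of the polynomials $p_\alpha(\cdot,a)$. Let $B(a)$ be the matrix whose columns are the coefficient vectors of $t^jp_\alpha$, for $0\le j\le4$. Its column space consists of the multiples of $G$ of degree at most nine. To see this, write such a multiple as $\sum_\alpha c_\alpha p_\alpha$ and reduce each $c_\alpha$, $\alpha\ne0$, modulo $p_0$. The remaining multiplier of $p_0$ then also has degree at most four.

Delete the row of constant coefficients to obtain $B_1$, and put $Q=\det(B_1B_1^\top)$. Then $Q(a)>0$ exactly when $\deg G\le1$. In that case $BB_1^\top(B_1B_1^\top)^{-1}e_1$, with $e_1$ the first unit vector, is a polynomial $t-T(a)$ in the column space. It vanishes at $t_1$.

If $Q(a)=0$, choose $t_2\in\mathbb C$ such that $(t-t_1)(t-t_2)$ divides $G$. Divide $\prod_i(t-\tau_i)$ by this quadratic. Let $r_1,\dots,r_4$ be the real and imaginary parts of the two coefficients of the remainder. Then $E_a[\tau^\alpha r_l]=0$ for $|\alpha|\le D_0$.

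There is an index $i$ such that $\tau_i=t_1$ at every common zero $\tau\in\Theta$ of the $r_l$. For $t_1=0$, the only possible zero is $\tau=0$. For $t_1\neq0$, a zero has $t_1$ and $t_2$ as two different nodes, and (3) determines $i$.

Apply $E_a$ to (4) with $p=\tau_i-t_1$. This gives $E_a[p^{2k}]\le0$, so $k\ge1$. The matrix $(E_a[p^{j+l}])_{0\le j,l\le k}$ is positive semidefinite, so its last row vanishes. If $k\ge2$, this gives $E_a[p^{2k-2}]=0$, and we repeat the argument. Finally $E_a[p]=0$, so $\Pi(t_1,a)=0$. ■

### 3.2 The constraint function

We interpolate $e^t$ at the roots of $\Pi$ and then correct the result at $T(a)$. The estimates use the Łojasiewicz inequality (Bochnak et al. 1998, Cor. 2.6.7). It states that if $F$ and $G$ are continuous semialgebraic functions on a compact semialgebraic set, and $G=0$ implies $F=0$, then $|F|^\nu=O(|G|)$ for some integer $\nu\ge1$.

**Lemma 4** *For some $d$ there is a continuous map $h:\mathcal U\to\mathbb R^{d+1}$, built from arithmetic operations, $\exp$ and finitely many case distinctions, such that for each $t\in[0,1]$:*

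*(i) $h(a)^\top\gamma(t)$ is concave in $a\in\mathcal U$;*

*(ii) $h(a)^\top\gamma(t)\le e^t$, with equality when $S(t,a)=0$.*

**Proof.** Let $X=[0,1]\times\mathcal U$, and let $X_0$ be the zero set of $S$ in $X$. Choose an integer $M\ge3$ such that
$$\operatorname{dist}(\cdot,X_0)^{M-2}=O(S)\quad\text{on }X. \tag{5}$$
The set $Y=\{(t,a)\in\mathbb R\times\mathcal U:S(t,a)\le Q(a)\}$ is compact, because $p_0$ is monic. On $Y$, Lemma 3 shows that $Q=0$ implies $\Pi=0$. So for some $\nu$,
$$|\Pi|^\nu=O(Q)\quad\text{on }Y. \tag{6}$$

Let $N>2M$ be an integer, to be chosen below. Let $H(\cdot,a)$ be the Hermite interpolant of $e^t$ at the $5N$ roots of $\Pi(\cdot,a)^N$. For each pattern of coinciding nodes, its coefficients are rational in the numbers $E_a[\tau_i]$ and their exponentials. The error
$$\varepsilon(t,a)=e^t-H(t,a)$$
is $\Pi^N$ times a divided difference of $\exp$, and that divided difference is analytic in $(t,a)$.

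Fix a piecewise polynomial $C^M$ function $\chi$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. Put $c(t,a)=0$ if $Q(a)=0$, and otherwise
$$c(t,a)=\chi\Big(\frac{S(T(a),a)}{Q(a)}\Big)\sum_{j=0}^M\frac{(\partial_t^j\varepsilon)(T(a),a)}{j!}\,(t-T(a))^j .$$

Consider a derivative of $c$ of order at most $M$, at a point of $X$ with $Q>0$. It vanishes unless $(T(a),a)\in Y$. In that case, each term produced by the chain rule contains a derivative of $\varepsilon$ of order at most $2M$ at $(T(a),a)$. By (6), this factor is $O(Q^{(N-2M)/\nu})$. The other factors together are $O(Q^{-\mu})$, where $\mu$ does not depend on $N$.

Fix $N$ so large that all these derivatives are $O(Q^2)$, and extend them by zero where $Q=0$. Since $Q$ is Lipschitz on $\mathcal U$, the extensions are continuous and give the derivatives of $c$ along every segment in $X$.

All derivatives of $\Delta=\varepsilon-c$ of order at most $M$ vanish on $X_0$:

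- Where $Q=0$, Lemma 3 gives $\Pi=0$, so this holds for $\varepsilon$ and $c$ separately.
- Where $Q>0$, Lemma 3 gives $t=T(a)$. The cutoff equals $1$ nearby, so $\Delta$ is locally $(t-T(a))^{M+1}$ times a smooth function.

Apply Taylor's theorem along the segment from a nearest point of $X_0$. By (5), there is a constant $K$ with
$$|\Delta|\le KS,\qquad\|\nabla_a^2\Delta\|\le KS\qquad\text{on }X. \tag{7}$$

Put $b(a)=L+1-\|a\|_2^2$, which lies in $[1,L+1]$ on $\mathcal U$. Along a line with unit direction, every affine function $p$ satisfies
$$\Big(\frac{p^2}{b}\Big)''=\frac2b\Big(p'-\frac{pb'}{b}\Big)^2+\frac{2p^2}{b^2}.$$
Summing over the $p_\alpha$ gives $\nabla_a^2(S/b)\succeq(2S/b^2)I$. With $\kappa=K(L+1)^2$, define $h(a)$ by
$$h(a)^\top\gamma(t)=H+c-\kappa S/b=e^t-\Delta-\kappa S/b .$$
The middle expression is a polynomial in $t$ of degree at most $d=5N-1$, and its coefficients have the stated form. The last expression, together with (7), gives (i) and (ii). ■

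### 3.3 The primal and the dual

With $\mathcal U$, $d$ and $h$ as above, consider the robust constraint
$$\text{(RC)}\qquad x\in\mathcal M_d,\qquad h(a)^\top x\le y\quad\forall a\in\mathcal U .$$

**Theorem 2** *The closed-form function $f(a,x)=h(a)^\top x$ on $\mathcal U\times\mathcal M_d$ is concave in $a$ and linear in $x$. Its convex conjugate has the closed form*
$$f^*(a,u)=\begin{cases}0&\text{if }a\in\mathcal U\text{ and }h(a)-u\in\mathcal P_d,\\ \infty&\text{otherwise,}\end{cases} \tag{8}$$
*but its concave conjugate is not tractable. Moreover, the feasible set of (RC) is neither a projection of a convex closed-form set nor the closure of one.*

**Proof.** Each $x\in\mathcal M_d$ is a nonnegative combination of points $\gamma(t)$, so concavity follows from Lemma 4(i). Formula (8) holds because $\mathcal P_d$ is the dual cone of $\mathcal M_d$.

Let $\phi(x)=\max_{a\in\mathcal U}h(a)^\top x$ on $\mathcal M_d$, and $\phi=\infty$ elsewhere. For $\tau\in\Theta$, Lemma 4(ii) shows that $q=h(a(\tau))$ satisfies condition (ii) of Theorem 1. Every $t\in(0,1)$ is the last node of some $\tau\in\Theta$, so Lemma 4(ii) also gives $\phi(\gamma(t))=e^t$. Hence $\phi$ is not tractable.

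Fixing variables preserves tractability, and $\phi(x)=-f_*(0,x)$. So $f_*$ is not tractable.

The feasible set of (RC) is the epigraph of $\phi$, which is closed. The proof of Theorem 1 uses only that $\operatorname{cl}\operatorname{proj}C$ contains the points $(\gamma(t),e^t)$ and satisfies the inequalities $y\ge q^\top x$. It therefore gives the last statement as well. ■

The convex dual (COD) of Gorissen et al. (2022) is assembled from the perspectives of $f^*$ and of the constraints on $a$. For (RC), these are LMIs and one convex inequality with respect to $\mathcal P_d$, whose entries have closed forms. Theorem 2 shows that no improvement of the primal method can give a closed-form counterpart. The same happens for a linear constraint.

**Corollary 1** *There is a compact convex closed-form uncertainty set whose support function is not tractable.*

**Proof.** Let $R=\max_{a\in\mathcal U}\|h(a)\|_\infty$, and put
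$$\mathcal U'=\{(a,u):\ a\in\mathcal U,\ h(a)-u\in\mathcal P_d,\ \|u\|_\infty\le R\}.$$
This set is compact, and it is convex by Lemma 4(i). Its points satisfy $u(t)\le e^t$ on $[0,1]$, and it contains $(a(\tau),h(a(\tau)))$ for each $\tau\in\Theta$. So $x\mapsto\max_{(a,u)\in\mathcal U'}u^\top x$ satisfies the conditions of Theorem 1. This function is a restriction of the support function. ■

**Corollary 2** *Allow the uncertainty set to be defined by an indicator function $g$. Then all eight combinations of tractability and intractability of $f^*$, $f_*$ and $g^*$ occur with closed-form $f$ and $g$.*

**Proof.** Let $f_1$ be the function of Theorem 2, and let $f_2(a,x)=-f_1(x,a)$ on $\mathcal M_d\times\mathcal U$. Then $f_2^*(a,u)=-(f_1)_*(-u,a)$ and $(f_2)_*(v,x)=-f_1^*(x,-v)$. For a sum in separate variables the conjugates add, and each summand is recovered, up to a constant, by fixing variables. This gives Table 1.

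Table 1: Tractability of the two conjugates.

| Constraint function | $f^*$ tractable | $f_*$ tractable |
|---|---|---|
| $a^\top x$ | yes | yes |
| $f_1$ | yes | no |
| $f_2$ | no | yes |
| $f_1+f_2$ in separate variables | no | no |

In each row, let $g$ be the indicator function of a nonempty polytope in the parameter domain. Then $g^*$ is tractable. To make it intractable, append parameters that range over $\mathcal U'$ and do not enter the constraint function. ■

The indicator function of $\mathcal U'$ is a closed-form convex function with an intractable conjugate. We do not know whether such a function can be finite on all of $\mathbb R^n$.

## 4 Example: Bounding an Expected Exponential by Moments

Theorem 1 also applies to a classical problem. Suppose that the first $d$ moments of a random variable on $[0,1]$ are known, and consider
$$\phi_d(x)=\min\Big\{\int e^t\,d\mu(t):\ \mu\text{ a probability measure on }[0,1],\ \int\gamma(t)\,d\mu(t)=x\Big\},$$
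with $\phi_d(x)=\infty$ if no such measure exists. This function is convex. For every $d$, it is the optimal value of a closed-form *nonconvex* problem in finitely many atoms and weights.

**Theorem 3** *The function $\phi_d$ is tractable if and only if $d\le8$.*

**Proof.** Let $d\ge9$. Only the point mass at $t$ has moments $\gamma(t)$, so $\phi_d(\gamma(t))=e^t$. For $\tau\in\Theta$, let $q$ be the Hermite interpolant of $e^t$ of degree at most nine, with each $\tau_i$ as a double node. Then
$$e^t-q(t)=\frac{e^\zeta}{10!}\prod_{i\in[5]}(t-\tau_i)^2\ge0$$
for some $\zeta$ depending on $t$. Hence $q^\top x\le\phi_d(x)$, and Theorem 1 applies.

Let $d\le8$. By the Markov–Krein theorem, the minimum is attained by a measure with $k$ atoms in $(0,1)$ and $b$ atoms at the endpoints, where $2k+b\le d+1$ (Karlin and Studden 1966, Chs. II–III). Thus $k\le4$.

Multiply the measure by $1$, $t$, $1-t$ or $t(1-t)$ to remove the endpoint atoms. The result has $k$ atoms, and its moments up to order $2k-1$ are linear in $x$. The interior atoms are the roots of its orthogonal polynomial of degree $k$, whose coefficients are rational in $x$. These roots have closed forms by the formulas of Cardano and Ferrari, with complex radicals written in polar coordinates. The weights then solve a Vandermonde system.

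There are finitely many choices of $k$ and of the endpoints. So $\phi_d$ is the smallest value among finitely many closed-form candidates, each subject to a closed-form feasibility test. Its epigraph is therefore a convex closed-form set. ■

## A Proof of Lemma 1

**Construction of $C'$.** Start with the closure of $C$. Suppose the current set has a recession direction $r$ with $\operatorname{proj}r=0$ that is not in its lineality space. Then add $\mathbb Rr$ and take the closure again. The lineality space grows each time, so the process ends with a set $C'$. No step changes the closure of the projection, and $\operatorname{proj}C'$ is closed (Rockafellar 1970, Thm. 9.1).

Both operations are limits. For a convex set $B$ with a relative interior point $\xi_1$, we have $\xi\in\operatorname{cl}B$ exactly when $\xi+(\xi_1-\xi)/s\in B$ for all large $s$. For a recession direction $r$, we have $\xi\in B+\mathbb Rr$ exactly when $\xi+sr\in B$ for all large $s$. Hence there is a closed-form set $\widehat C$ with
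$$C'=\{\xi:(\xi,s_1,\dots,s_k)\in\widehat C\text{ eventually}\}.$$
Here "eventually" means "for all large $s_k$, ..., for all large $s_1$". In particular, $C'$ is definable.

**Reduction to signs.** From now on, use only rational constants and the constants in the description of $\widehat C$. There are then countably many basic sets. Fix $\xi^0\in C'$. It suffices to find a basic set $A$ with $\xi^0\in A\subseteq C'$.

Say that a statement about $(\xi,s)$ holds *finally* if there is a basic set $A\ni\xi^0$ such that it holds eventually for each $\xi\in A$. This defines a filter, along which $\xi\to\xi^0$. All limits below are taken along it, and functions that agree finally are identified.

We show that every expression is either finally undefined, or finally defined and of constant sign. Membership in $\widehat C$ is then finally true or finally false. Since $\xi^0\in C'$, it is finally true, which gives $A$. The argument is a convergent version, with parameters, of the expansions of Dahn and Göring (1987); see also van der Hoeven (1998).

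**Series.** A *scale* is a multiplicative group of positive functions, called monomials, each of which equals $1$, tends to $0$, or tends to $\infty$. A *series* over a scale is a function
$$m\sum_{\alpha\in\mathbb N^r}c_\alpha(\xi)\,n^\alpha ,$$
where $m,n_1,\dots,n_r$ are monomials and $n_i\to0$. We require that each $c_\alpha$ agrees near $\xi^0$ with an expression. We also require that all $c_\alpha$ are holomorphic on one complex neighborhood of $\xi^0$, with $|c_\alpha|\le K^{|\alpha|+1}$ there for some $K$. Series form a ring: to add two, use the ratio of their prefactors, or its reciprocal, as a further $n_i$.

Every series can be reduced in two steps.

1. *Collect equal monomials.* The relations $n^\beta=1$, $\beta\in\mathbb Z^r$, form a finitely generated lattice, so finally they hold simultaneously. By Dickson's lemma, each monomial equals $n^\alpha$ for only finitely many $\alpha\in\mathbb N^r$. Collect these terms at an index with the largest $|\alpha|$. This preserves the coefficient bound, with a larger $K$.

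2. *Delete coefficients that vanish at $\xi^0$.* The common zero set of any family of holomorphic functions is locally cut out by finitely many of them (Chirka 1989, §5.7). So these coefficients all vanish on one basic set containing $\xi^0$.

A reduced series splits as $\Lambda+c+\varepsilon$, according to whether the monomial $mn^\alpha$ tends to $\infty$, equals $1$, or tends to $0$. Call a series *large* if it can be written with terms of the first kind only. The indices in $\varepsilon$ have finitely many minimal elements $\alpha^j$. So $\varepsilon$ is a convergent power series, without constant term, in the monomials $n_i$ and $mn^{\alpha^j}$. In particular, $\varepsilon\to0$.

If a reduced series has any terms, one of its finitely many minimal indices gives a dominant monomial $m'$. The series then equals $m'(c+\varepsilon)$ with $c(\xi^0)\ne0$. Consequently, every series finally has constant sign, and every nonzero large series tends to $\pm\infty$.

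**Closure under the operations.** Suppose $\varphi$ is the reciprocal, $\exp$, $\log$, $\tan$ or $\arctan$, and is analytic at $c(\xi^0)$. Substitution of convergent power series shows that $\varphi(c+\varepsilon)$ is a series. Its coefficients are again expressions, where we use the doubling formula for $\tan$ if $c(\xi^0)=\pm1$. So series are closed under division, and under $\tan$ where it is defined. They are closed under $\arctan$ as well, since $\arctan v=\pm2\arctan1-\arctan(1/v)$ when $v\to\pm\infty$.

Let $\mathfrak M_0$ be the group generated by the $s_i$ and their iterated logarithms. It is a scale, and the logarithm of each of its monomials is a large series. Put
$$\mathfrak M_{l+1}=\{e^\Lambda:\ \Lambda\text{ is a large series over }\mathfrak M_l\}.$$
These groups form an increasing chain of scales. Series over their union are closed under $\exp$ and $\log$, because
$$e^{\Lambda+c+\varepsilon}=e^\Lambda e^{c+\varepsilon},\qquad\log\big(m'(c+\varepsilon)\big)=\log m'+\log(c+\varepsilon).$$

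Whether an operation is defined depends only on the signs of series. By induction, every expression is finally undefined or equals a series. This proves the required statement about signs. ■

## B Proof of Lemma 2

We follow Ax (1971). The vectors $(\omega_\delta(P_j))_j$ form a $\mathbb K$-linear subspace of $\mathbb K^r$. If it is proper, there is a nonzero $c\in\mathbb K^r$ with
$$\sum_jc_j\,\omega_\delta(P_j)=0\qquad\text{for all derivations }\delta. \tag{9}$$
Choose $c$ with minimal support and with one entry equal to $1$.

An ordinary partial derivative $\partial$ has $\omega_\partial(P)=0$, and direct calculation then gives $\partial(\omega_\delta(P))=\omega_{[\partial,\delta]}(P)$. The commutator $[\partial,\delta]$ is a derivation. So differentiating (9) shows that $\partial c$ satisfies (9) too. It has smaller support, and is therefore zero. Hence all $c_j$ are constants.

Write $c_j=\sum_ln_{jl}\beta_l$, with integers $n_{jl}$ and with $\beta_l\in\mathbb C$ linearly independent over $\mathbb Q$. Put $Y_l=\exp(\sum_jn_{jl}P_j)$ and $v=\sum_jc_jP_j$. Then (9) says that
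$$\sum_l\beta_l\,\frac{dY_l}{Y_l}=dv$$
in the Kähler differentials of $\mathbb K$ over $\mathbb C$. By Rosenlicht (1976, Prop. 4), such an identity with $\mathbb Q$-independent $\beta_l$ forces every $Y_l$ to be algebraic over $\mathbb C$, and hence constant. So each $\sum_jn_{jl}P_j$ is constant. By assumption all $n_{jl}$ then vanish, which contradicts $c\ne0$. ■
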